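# The value of the network in contact tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact tracer who knows the contact network can steer tests toward well-connected people, but must confirm each infection on the way to them. We determine what this knowledge is worth in the bandit model of Venkateswaran, Das and McCormick. Every positive test creates a new arm, and infectivity may depend on the number of contacts $L$. Let $p(L)$ be the mean infectivity given $L$, and let $s$ solve $\mathbb E[Lp(L)^s]=1$. In a supercritical epidemic with $\mathbb EL<\infty$, a tracer who sees the whole network can make all but a vanishing fraction of tests positive if and only if $\mathbb EL^s=\infty$. A tracer who sees a bounded number of generations ahead never can. For power-law networks we find the optimal Bayesian regret, up to constant factors, for every tail exponent and every fixed depth of view. Where network knowledge improves linear regret by a power of the budget, we also find the exact geometric rate at which each further generation of view reduces the long-run fraction of negative tests.

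## 1 Introduction

When tests are scarce, a contact tracer has to decide whose contacts deserve them. Venkateswaran, Das and McCormick (2023) pose this decision as a mortal bandit problem. An infected person is an arm, that person's per-contact infectivity (PCI) is the mean reward, and the number of contacts is the lifetime. On COVID-19 data they show that learning PCI from a few pilot tests can halve the testing needed to find 80% of infections.

Their regret analysis treats a fixed set of cases. Branching, in which a positive contact becomes a case to be traced, enters only their experiments. They close by asking how dependence between PCI and the number of contacts affects the best policy, and how much is lost by not knowing the network. In their example, a weakly infectious case is the best one to trace because one of its contacts meets thousands of people.

Two effects compete in that example. Suppose people have $m$ contacts on average and infect each with probability $p$. Looking $j$ generations ahead reveals about $m^j$ people. If the number of contacts has tail exponent $\alpha$, the best connected of them has about $m^{j/\alpha}$ contacts. However, that person is infected with probability only $p^j$. Looking further should therefore pay when $mp^\alpha>1$, which differs from the epidemic threshold $mp>1$.

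We prove that this is the correct threshold over all adaptive policies. We give its exact form for general degree distributions, with PCI allowed to depend on degree. We then determine the optimal regret on both sides of the threshold and at it. The optimal rate is attained by climbing through a sequence of increasingly well-connected cases, each of which widens the search for the next.

Section 2 relates the problem to earlier work. Section 3 gives the model, the policies and the theorems, and Section 4 discusses their scope. All proofs are in the Supplemental Materials.

## 2 Contact tracing as a branching bandit

A test can serve three purposes. It may find an infection, it gives information about the infector's PCI, and it may give access to the contacts of the person tested. The third purpose is what makes the network useful. Learning that a case has high PCI costs some negative tests, and this cost is repaid only if the case has many contacts left. Network knowledge lowers the price of reaching such cases, which we call *hubs*.

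### 2.1 Related literature

Mortal bandits, and the method of testing a pilot sample before committing, are due to Chakrabarti et al. (2008). With an unlimited supply of immortal Bernoulli arms and a $\gamma$-regular prior, the benchmark regret is $T^{\gamma/(\gamma+1)}$ (Berry et al., 1997; Wang et al., 2008; Bayati et al., 2020). Our pilots use the success-run rule of Berry et al.

Weiss (1988) proved that index policies are optimal for branching bandits. Meister and Kleinberg (2021) apply this theory to contact tracing on a tree that is revealed as it is traced. Choo et al. (2025) obtain an optimal index policy for testing on a known forest. These papers identify optimal policies for discounted objectives. Our question is how the optimal value depends on the budget, the degree distribution and the tracer's view. To our knowledge, the threshold and the regret rates for tracing with branching given below are new.

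Moving from hub to hub is a familiar idea in power-law networks whose forward degree has infinite mean (Adamic et al., 2001; Reittu and Norros, 2004). In our main regime the mean is finite, so successive hubs are far apart and most routes between them fail. Angel et al. (2008) showed, for the hypercube, that the threshold for efficient routing can differ from the percolation threshold.

Our lower bounds study a max-type recursion (Aldous and Bandyopadhyay, 2005), namely a discounted version of the recursion of Derrida and Retaux (2014). Our upper bounds use the additive martingale of Biggins (1977).

## 3 Methodology

### 3.1 Problem setup and notation

The population is an infinite sequence of independent trees. Each person $v$ has a PCI $\mu_v\in[0,1]$ and a *degree* $L_v\in\{0,1,\dots\}$. The pairs $(\mu_v,L_v)$ are i.i.d. with law $\Gamma$. The contacts of $v$ are its children $v1,\dots,vL_v$. Given all the pairs, the variables $X_{vi}\sim\mathrm{Bern}(\mu_v)$ are independent. Roots are infected, and $vi$ is infected if $v$ is infected and $X_{vi}=1$.

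The tracer has $T$ turns and starts with no cases. In each turn it takes one of two actions.

* It requests a new index case. The root of the next tree becomes *confirmed*, and the reward is $0$.
* It tests an untested contact $u$ of a confirmed case. The reward is $X_u$, and $u$ becomes confirmed if $X_u=1$.

A tracer of *radius* $k\in\{0,1,\dots,\infty\}$ sees the degree of everyone at most $k$ generations below a confirmed case. It never sees a PCI. Radius $0$ is the information available in Venkateswaran et al. (2023), and their closing example uses radius $1$. Policies may be randomized and may depend on $\Gamma$ and $T$.

A turn with reward $0$ is a *miss*. The optimal Bayesian regret is
$$
BR^k_T=\inf_{\text{policies of radius }k}\mathbb E[\text{number of misses in }T\text{ turns}].
$$
Thus $T-BR_T^k$ is the optimal expected number of infections found by testing. We compare with reward $1$ per turn, as is usual for infinitely many arms, because under branching the best living arm depends on the policy.

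We use the following assumptions.

* **(A1)** For some $\gamma>0$, we have $c\epsilon^\gamma\le \mathbb P(\mu>1-\epsilon\mid L)\le C\epsilon^\gamma$ for all $\epsilon\in(0,1]$.
* **(A2)** The epidemic is supercritical: $\mathbb E[L\mu]>1$.
* **(A3)** For some $\alpha>0$, we have $cx^{-\alpha}\le \mathbb P(L\ge x)\le Cx^{-\alpha}$ for all $x\ge1$.

Assumption (A1) does not require $\mu$ and $L$ to be independent. A $\mathrm{Beta}(a,b)$ PCI has $\gamma=b$. Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $\Gamma$.

Put $p(\ell)=\mathbb E[\mu\mid L=\ell]$. By (A1), there are constants with $0<p_-\le p(\ell)\le p_+<1$. When $\mathbb EL<\infty$, define
$$
R(t)=\mathbb E[L\,p(L)^t].
$$
Then $R(1)$ is the reproduction number. The function $R$ decreases continuously and strictly to $0$, so under (A2) there is a unique $s>1$ with $R(s)=1$.

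Write $|v|$ for the depth of $v$. The *weight* $w(v)$ is the product of $p(L_u)$ over the strict ancestors $u$ of $v$. It is the probability that $v$ is infected, given all degrees. Within a subtree, depth and weight are measured from the root of that subtree.

Our policies are built from two operations.

* To **probe** a person, test along the path to that person from a confirmed ancestor, stopping at the first negative. A probe causes at most one miss.
* To **pilot** a confirmed case $v$ with size $K$ and limit $H$, where $K\le H\le L_v$, test its contacts in order. Abandon $v$ as soon as one of the first $K$ is negative. Otherwise $v$ *passes*, and testing continues through contact $H$.

### 3.2 A threshold for sublinear regret

**Theorem 1 (Threshold).** *Assume (A1) and (A2).*

1. *If $\mathbb EL=\infty$, then $BR_T^k=o(T)$ for every $k$.*
2. *If $\mathbb EL<\infty$, then $BR_T^k=\Theta(T)$ for every fixed finite $k$.*
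3. *If $\mathbb EL<\infty$, then $BR_T^\infty=o(T)$ when $\mathbb EL^s=\infty$, and $BR_T^\infty=\Theta(T)$ when $\mathbb EL^s<\infty$.*

**Understanding Theorem 1.** Knowing the network turns linear regret into sublinear regret exactly when $\mathbb EL<\infty=\mathbb EL^s$. For a power law with $\alpha>1$, the condition is $\alpha\le s$, or equivalently $R(\alpha)\ge1$. Dependence between PCI and degree affects the threshold only through $p(\ell)$.

The policy is simple: probe and pilot the people for whom $L_vw(v)$, the number of contacts times the probability of infection, is large. The harder assertion is that when $\mathbb EL^s<\infty$, no adaptive use of intermediate hubs or shared routes achieves sublinear regret.

### 3.3 Optimal regret on power-law networks

For $1<\alpha<s$, define two exponents in $(0,1)$:
$$
\theta=\frac{\alpha-1}{s-1},\qquad \beta=\frac{\gamma s+\alpha}{\gamma s+\alpha/\theta}.
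$$
The following policy is rate-optimal in this range. Its parameters are chosen in Section S2.2.

> **Algorithm 1 (Ladder sampling).** The parameters are degrees $D_0<\dots<D_{j_*}$, scales $x_0,\dots,x_{j_*-1},x\ge1$, and a pilot size $K$.
>
> **Search**$(v,n,H,x)$. In the subtree of each contact of $v$, scan the people of weight at least $1/x$ in breadth-first order. The first one of degree at least $H$, if any, is that subtree's target. Probe the first $\lceil 2nx/p_-\rceil$ targets, or all of them if there are fewer.
>
> **Climb**$(0)$. Request index cases until one has degree at least $D_0$, and return it.
>
> **Climb**$(j+1)$. Set $v=\mathrm{Climb}(j)$ and run $\mathrm{Search}(v,1,D_{j+1},x_j)$. Repeat until a target is confirmed, and return it.
>
> **Main loop.** Set $v=\mathrm{Climb}(j_*)$ and run $\mathrm{Search}(v,\lceil K^\gamma\rceil,T,x)$. Pilot up to $\lceil K^\gamma\rceil$ confirmed targets with size $K$ and limit $T$. Repeat until the budget is spent.

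**Theorem 2 (Optimal rates).** *Assume (A1)–(A3). For each fixed $k$, the regret $BR^k_T$ is within constant factors of the following quantity as $T\to\infty$.*

| Tail exponent | $k=0$ | $1\le k<\infty$ | $k=\infty$ |
|---|---|---|---|
| $\alpha<1$ | $T^{\gamma/(\gamma+1)}+T^{1-(1-\alpha)/\gamma}$ | $T^{\gamma/(\gamma+1)}$ | $T^{\gamma/(\gamma+1)}$ |
| $\alpha=1$ | $T(\log T)^{-1/\gamma}$ | $T^{\gamma/(\gamma+1)}$ | $T^{\gamma/(\gamma+1)}$ |
| $1<\alpha<s$ | $T$ | $T$ | $T^{\gamma/(\gamma+1)}+T^{\beta}$ |
| $\alpha=s$ | $T$ | $T$ | $T(\log T)^{-1/((s-1)(\gamma+1))}$ |
| $\alpha>s$ | $T$ | $T$ | $T$ |

**Understanding Theorem 2.** Below a hub of degree $D$ there are about $Dx^s$ people of weight near $1/x$. A fraction $D^{-\alpha}$ of them are larger hubs, and a fraction $1/x$ of those are infected. One can therefore climb once $x^{s-1}$ is of order $D^{\alpha-1}$, at a cost of about $x=D^\theta$ misses. The exponent $\beta$ balances this cost against the need to sample enough hubs to find one with high PCI. When $\beta\le\gamma/(\gamma+1)$, a tracer who sees the network does as well as if arms never died, even though the mean lifetime is finite.

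### 3.4 Limited lookahead

With a fixed radius and $\alpha>1$, the ladder cannot be climbed indefinitely. Instead, the next policy maintains a pool of moderate hubs, using some to find further hubs and the rest to find infections.

> **Algorithm 2 (Lookahead pilot sampling).** The parameters are $A,H,D,K,q$. In a subtree, call $u$ a target if $k/2\le|u|\le k-1$, $L_uw(u)\ge A$, and all strict ancestors of $u$ in the subtree have degree below $H$. Repeat the following steps.
>
> 1. If the pool is empty, request index cases until one has degree at least $H$, and add it.
> 2. Remove a case $v$ from the pool and put $\ell_v=L_v\wedge D$.
> 3. With probability $q$, probe all targets in the subtrees of the first $\ell_v$ contacts of $v$, and add the confirmed targets to the pool. Otherwise pilot $v$ with size $K$ and limit $\ell_v$.

**Theorem 3 (Value of each generation).** *Assume (A1)–(A3) with $1<\alpha<s$, and let*
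$$
\kappa=R(\alpha)^{-1/((\alpha-1)(\gamma+1))}<1.
$$
*There are constants $c,C$ depending only on $\Gamma$ such that, for all $T\ge1$ and all finite $k$,*
$$
c\,\kappa^kT\le BR_T^k\le C\kappa^kT+e^{Ck}.
$$
*Moreover, a radius of order $\log T$ is necessary and sufficient to attain the order of $BR_T^\infty$.*

**Example 1.** Let $\mu$ be uniform and independent of $L$, with $\mathbb EL=4$. Then $\gamma=1$, $R(1)=2$ and $s=2$. If $\alpha>2$, regret is linear even with the whole network in view. If $\alpha=3/2$, the best long-run fraction of misses at radius $k$ is of order $2^{-k/2}$, and the whole network brings regret down to order $T^{7/10}$. If $1<\alpha\le(1+\sqrt{17})/4$, the whole network gives the immortal rate $\sqrt T$.

**Example 2.** For $\alpha<1$, seeing the degrees of a case's contacts improves the rate exactly when $\alpha>1/(\gamma+1)$. Seeing further changes only constants. The Pareto and Beta fits of Venkateswaran et al. (2023) give $(\alpha,\gamma)=(0.51,2.07)$ for Punjab, Pakistan, $(0.39,0.88)$ for Punjab, India, and $(0.71,0.97)$ for southern India. Passing from radius $0$ to radius $1$ lowers the regret exponent from $0.76$ to $0.67$ in the first, leaves it at $0.47$ in the second, and lowers it from $0.70$ to $0.49$ in the third. These numbers are only illustrative, since the authors report that the Pareto fits are imperfect.

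## 4 Discussion

For power-law networks, the value of network knowledge falls into three cases. If $\alpha\le1$, one generation of view captures all of it, up to constants. If $\alpha>1$ and $R(\alpha)\ge1$, the fraction of negative tests tends to zero as the view grows. If $\alpha>1$ and $R(\alpha)<1$, even complete knowledge changes regret by only a constant factor. The reproduction number alone does not distinguish these cases, as Example 1 shows.

The model has limits. The network is a forest, infections do not spread during tracing, and tests are exact. The objective counts infections found, rather than infections prevented. Our policies use $\Gamma$, and we have not optimized their constants or evaluated them on data. Networks with many short cycles offer several routes to each hub, and our proofs do not cover them.

# Supplemental Materials

Assumptions (A1) and (A2) hold throughout. We use without comment that $BR_T^k\le T$ and that $BR^k_T$ is nonincreasing in $k$.

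## S1 Technical details of the lower bounds

### S1.1 Reduction to a recursion

Fix a policy of radius $k$ and let $B$ be its regret. The first turn is a miss, so $B\ge1$. All the claimed lower bounds are $O(T)$, so we may assume $B\le T/4$.

A case is *opened* when one of its contacts is first tested. Let $O$ be the set of opened cases and $N_0$ the number of index cases requested. For $D\le\infty$, let $O_D$ consist of the opened cases with no strict ancestor of degree above $D$. Put $M_v=L_v\mathbf 1\{L_v\le D\}$.

We attach variables to all potential people, that is, to all finite words in each tree. Let $\mathcal N_v^j$ be generated by the degrees at most $j$ generations below $v$, including $L_v$. Let $\mathcal N_v^{-1}$ be trivial. Let $\mathcal G_v$ be generated by $\mathcal N_v^k$, by $X_v$, by the policy's randomness, and by all variables outside the subtree of $v$.

Until $v$ is opened, none of its strict descendants is tested or confirmed, so everything the tracer sees is $\mathcal G_v$-measurable. Hence the events $\{v\in O\}$ and $\{v\in O_D\}$, and the choice of the first contact to test, are $\mathcal G_v$-measurable. Given $\mathcal G_v$, the PCI $\mu_v$ has law $\Gamma(\cdot\mid L_v)$.

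In particular, each opening is a miss with conditional probability at least $1-p_+$. With $C_0=1/(1-p_+)$, this gives
$$
\mathbb EN_0+\mathbb E|O|\le C_0B. \tag{S1}
$$

**Lemma S1.** *If the probability of opening a case of degree above $D$ is at most $1/2$, then*
$$
B^\gamma\;\mathbb E\sum_{v\in O_D}(L_v\wedge T)\ge cT^{\gamma+1}. \tag{S2}
$$

*Proof.* Let $\epsilon=4B/T$, and let $T_\epsilon$ count the tests of contacts of cases with PCI above $1-\epsilon$. Given the past and all PCIs, every other turn is a miss with probability at least $\epsilon$. So $B\ge\epsilon(T-\mathbb ET_\epsilon)$, that is, $\mathbb ET_\epsilon\ge3T/4$.

If no case of degree above $D$ is opened, then $O=O_D$. Conditioning on $\mathcal G_v$ and using (A1),
$$
\mathbb ET_\epsilon\le \frac T2+\mathbb E\sum_{v\in O_D}(L_v\wedge T)\mathbf 1\{\mu_v>1-\epsilon\}\le\frac T2+C\epsilon^\gamma\,\mathbb E\sum_{v\in O_D}(L_v\wedge T).\qquad\square
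$$

To bound the sum in (S2), we charge one unit for opening $v$ and pay a prize $\xi(L_v)\ge0$. Assume $\mathbb EL<\infty$ and $\mathbb E\xi(L)<\infty$. Define $V_{v,0}=0$ and
$$
V_{v,n}=\Big(\xi(L_v)-1+p(L_v)\sum_{i\le M_v}\mathbb E\big[V_{vi,n-1}\mid\mathcal N_{vi}^{k-1}\big]\Big)_+ . \tag{S3}
$$
For $k=\infty$ the conditional expectation can be dropped. Write $V_n$ for the value at a root.

**Lemma S2.** *If $\mathbb EV_T\le1$, then $\mathbb E\sum_{v\in O_D}\xi(L_v)\le C_0B$.*

*Proof.* Opened cases have depth less than $T$. Put $U_v=V_{v,T-|v|}$. By independence,
$$
\mathbb E[X_{vi}U_{vi}\mid\mathcal G_v]=p(L_v)\,\mathbb E[U_{vi}\mid\mathcal N_{vi}^{k-1}].
$$
If $vi\in O_D$, then $v\in O_D$, $i\le M_v$ and $X_{vi}=1$. So (S3) gives, for $|v|<T$,
$$
\mathbb E\big[(\xi(L_v)-1);\,v\in O_D\big]\le \mathbb E[U_v;\,v\in O_D]-\sum_i\mathbb E[U_{vi};\,vi\in O_D].
$$
Sum over $v$ in the first $T$ trees. The sum over each generation is finite because $\mathbb EL$ and $\mathbb E\xi$ are finite, so the right side telescopes to the roots. Whether a root is requested is independent of its tree. Therefore
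$$
\mathbb E\sum_{v\in O_D}(\xi(L_v)-1)\le \mathbb EN_0\,\mathbb EV_T .
$$
Now apply (S1). $\square$

### S1.2 The recursion with the whole network in view

The next lemma is the main estimate. It shows that the combined value of all routes is controlled by $s$-th moments.

**Lemma S3.** *Let $k=\infty$ and $\mathbb EL<\infty$. There is $c_0>0$, depending only on $\Gamma$, with the following property. If*
$$
\mathbb E\xi^s+\eta^s\,\mathbb EM^s\le c_0\eta \tag{S4}
$$
*for some $\eta\in(0,1]$, then $\mathbb E\sum_{v\in O_D}\xi(L_v)\le2C_0B$.*

*Proof.* By (S1), prizes below $1$ contribute at most $C_0B$. We may thus assume that $\xi$ takes values in $\{0\}\cup[1,\infty)$, so that $\mathbb E\xi\le\mathbb E\xi^s$. By Lemma S2, it then suffices to prove $\mathbb EV_n\le\eta$ for all $n$.

Write $p=p(L)$, $Y_0=0$ and $Y_{n+1}=\xi+p\sum_{i\le M}V_{i,n}$. Then $V_n=(Y_n-1)_+$. By induction, $Y_n\le Y_{n+1}$ and $\mathbb EY_n^s<\infty$. Set
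$$
g(x)=\big(x^{s-1}-\tfrac12\big)_+,\qquad\varphi(x)=xg(x),\qquad r=(s-2)_+,\qquad z=\mathbb E\big[V_n(1+V_n)^r\big].
$$

*Step 1: the contacts taken separately.* Since $\mathbb E[Mp^s]\le R(s)=1$, for $y\ge0$ we have
$$
\mathbb E[M\varphi(py)]\le y\big(y^{s-1}-\tfrac12p_+^{1-s}\big)_+ .
$$
Also $\varphi(y+1)\ge y\big((y+1)^{s-1}-\frac12\big)$. Hence $\varphi(y+1)-\mathbb E[M\varphi(py)]$ is at least
$$
y\min\Big\{(y+1)^{s-1}-\tfrac12,\ (y+1)^{s-1}-y^{s-1}+\tfrac12\big(p_+^{1-s}-1\big)\Big\}\ge c_1y(1+y)^r,
$$
where $c_1=\frac12\min\{1,p_+^{1-s}-1\}>0$. For $s>2$ we used $(y+1)^{s-1}-y^{s-1}\ge(y+1)^{s-2}$. If $V$ is a copy of $V_n$ independent of $L$, it follows that
$$
\mathbb E[M\varphi(pV)]\le\mathbb E\varphi(Y_n)-c_1z. \tag{S5}
$$

*Step 2: the interaction between contacts.* Let $h(y)=y^{s-1}+y\mathbf 1\{s>2\}$. For $x,y\ge0$,
$$
g(x+y)-g(x)\le(x+y)^{s-1}-x^{s-1}\le C(1+x)^rh(y).
$$
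Expand $\varphi(Y_{n+1})=\xi g(Y_{n+1})+\sum_{i\le M}pV_{i,n}\,g(Y_{n+1})$. In the $i$-th term take $x=pV_{i,n}$ and $y=Y_{n+1}-x$. Given $L$, these are independent, and $y\le Y_{n+1}$. With $u=\xi+zM$, we obtain
$$
\mathbb E[\varphi(Y_{n+1})\mid L]\le M\,\mathbb E[\varphi(pV)\mid L]+Cu\,\mathbb E[h(Y_{n+1})\mid L].
$$

We have $\mathbb E[Y_{n+1}\mid L]\le u$, and also $\mathbb E[h(Y_{n+1})\mid L]\le Ch(u)$. For $s\le2$ the latter is Jensen's inequality. For $s>2$ it follows from Lemma S7 and $M\,\mathbb EV^{s-1}\le u$.

Finally, $uh(u)\le\delta u+C_\delta u^s$ for every $\delta>0$, and $\mathbb Eu\le\mathbb E\xi^s+z\,\mathbb EL$. Choosing $\delta$ small and using (S5),
$$
0\le\mathbb E\varphi(Y_{n+1})-\mathbb E\varphi(Y_n)\le-\tfrac12c_1z+C\big(\mathbb E\xi^s+z^s\,\mathbb EM^s\big).
$$
Thus, for a constant $C_1$ depending only on $\Gamma$,
$$
z\le C_1\big(\mathbb E\xi^s+z^s\,\mathbb EM^s\big). \tag{S6}
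$$

*Step 3: continuity.* Fix $n$, replace $\xi$ by $\tau\xi$ with $\tau\in[0,1]$, and write $z(\tau)$ for the resulting value of $z$. Since $\tau\xi\le\xi$, the proof of (S6) applies to $z(\tau)$ with the original $\mathbb E\xi^s$ on the right. By dominated convergence $z(\tau)$ is continuous, and $z(0)=0$. Take $c_0=1/(2C_1)$. Then (S4) and (S6) rule out $z(\tau)=\eta$ for every $\tau$. Hence $\mathbb EV_n\le z(1)<\eta$. $\square$

### S1.3 The recursion with a finite radius

**Lemma S4.** *Let $k<\infty$ and $\mathbb EL<\infty$. There is $a\in(0,1]$, depending only on $\Gamma$ and $k$, such that $\mathbb E\sum_{v\in O}L_v\le C_0B/a$. Under (A3) with $1<\alpha<s$, one can take $a=cR(\alpha)^{-k/(\alpha-1)}$.*

*Proof.* Take $D=\infty$ and $\xi=aL$. By Lemma S2 it suffices to show $\mathbb EV_n\le a$ for all $n$. Assume this for all indices below $n$. Put
$$
V^j_{v,m}=\mathbb E[V_{v,m}\mid\mathcal N_v^j],\qquad Y^j_{v,m}=aL_v+p(L_v)\sum_{i\le L_v}V^{j-1}_{vi,m-1}.
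$$
For $0\le j\le k$ and $1\le m\le n$, (S3) and the induction hypothesis give
$$
V_{v,m}=(Y^k_{v,m}-1)_+,\qquad V^j_{v,m}\le Y^j_{v,m},\qquad \mathbb EV^{j-1}_{v,m-1}=V^{-1}_{v,m-1}\le a. \tag{S7}
$$
Iterating (S7) at a root yields $Y_n^k\le2aZ$, where $Z$ counts the people in generations $1,\dots,k+1$. Since $Z$ is integrable, $\mathbb EV_n\le2a\,\mathbb E[Z;2aZ>1]\le a$ for small $a$. This proves the first claim.

For the second claim, write $\|Y\|=\sup_{y>0}y^{\alpha-1}\mathbb E[Y;Y>y]$, which is monotone in $Y\ge0$. Consider $Y=Y^j_{v,m}$, and let $V$ have the law of $V^{j-1}_{vi,m-1}$. Given $L=L_v$, the variable $Y$ is a sum of independent nonnegative terms $\zeta_i$, one of which is $aL$. Its conditional mean is at most $2aL$.

Let $0<\delta\le1/2$. If $Y>y$, then for each $i$ either $\zeta_i>(1-\delta)y$ or $Y-\zeta_i>\delta y$. Therefore
$$
\mathbb E[Y;Y>y\mid L]\le\sum_i\mathbb E[\zeta_i;\zeta_i>(1-\delta)y\mid L]+2aL\,\mathbb P(Y>\delta y\mid L).
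$$
By Markov's inequality, the last term is at most
$$
2aL\,\mathbf 1\{2aL>\delta^{\alpha+1}y\}+\delta^\alpha\,\mathbb E[Y;Y>\delta y\mid L].
$$
Average over $L$, using $\mathbb E[L;L>x]\le Cx^{1-\alpha}$ for all $x>0$. With $f(y)=y^{\alpha-1}\mathbb E[Y;Y>y]$, we get
$$
f(y)\le(1-\delta)^{1-\alpha}R(\alpha)\|V\|+C\delta^{1-\alpha^2}a^\alpha+\delta f(\delta y).
$$
The function $f$ is bounded on each interval $(0,y_0]$. Taking the supremum there and letting $y_0\to\infty$ gives
$$
\|Y\|\le(1-\delta)^{-\alpha}R(\alpha)\|V\|+C\delta^{1-\alpha^2}a^\alpha .
$$

Apply this for $j=0,\dots,k$ with $\delta_j=(j+2)^{-2}$, using (S7). The iteration starts from a constant at most $a$, for which $\|\cdot\|\le a^\alpha$. The product $\prod_j(1-\delta_j)^{-\alpha}$ converges. So does $\sum_jR(\alpha)^{-j}\delta_j^{1-\alpha^2}$, because $R(\alpha)>1$. Hence
$$
\mathbb EV_n\le\mathbb E[Y_n^k;Y_n^k>1]\le\|Y^k_n\|\le CR(\alpha)^ka^\alpha .
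$$
This is at most $a$ for the stated choice of $a$. $\square$

### S1.4 Proof of the lower bounds in Theorems 1–3

**Finite radius.** Lemma S4 and (S2) with $D=\infty$ give $B\ge ca^{1/(\gamma+1)}T$. This proves Theorem 1(2) and the lower bound in Theorem 3. Since $\beta<1$, it also shows that regret $O(T^{\gamma/(\gamma+1)}+T^\beta)$ requires $k\ge c\log T$ for large $T$.

**The case $\mathbb EL^s<\infty$.** Take $k=D=\infty$ and $\xi=\eta L$. Condition (S4) holds for a small constant $\eta$, so $\mathbb E\sum_{v\in O}L_v\le CB$. By (S2), $B\ge cT$. This proves the linear part of Theorem 1(3). All entries equal to $T$ in Theorem 2 now follow.

**The immortal rate.** By (S1), $\mathbb E\sum_{v\in O}(L_v\wedge T)\le C_0BT$. So (S2) gives $B\ge cT^{\gamma/(\gamma+1)}$ at every radius.

**Radius zero.** Each turn confirms at most one case, and at radius $0$ its degree is independent of the past. Thus $\mathbb E\sum_{v\in O}(L_v\wedge T)\le T\,\mathbb E(L\wedge T)$, and (S2) gives
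$$
B\ge cT\,\big(\mathbb E(L\wedge T)\big)^{-1/\gamma}.
$$
The expectation is $O(T^{1-\alpha})$ for $\alpha<1$ and $O(\log T)$ for $\alpha=1$.

**The case $1<\alpha<s$, $k=\infty$.** Let $F=4C_0B$, and set
$$
D=C_2F^{1/\theta},\qquad\eta=F/D,\qquad a^s=c_2\eta T^{\alpha-s},\qquad\xi=a(L\wedge T)+F\,\mathbf 1\{L>D\}.
$$
By (A3),
$$
\mathbb E\xi^s+\eta^s\mathbb EM^s\le C\big(a^sT^{s-\alpha}+F^sD^{-\alpha}+\eta^sD^{s-\alpha}\big)=C\eta\big(c_2+2C_2^{1-\alpha}\big).
$$
For $c_2$ small and $C_2$ large, $\eta\le1$ and (S4) holds. Thus $\mathbb E\sum_{v\in O_D}\xi(L_v)\le F/2$.

If any case of degree above $D$ is opened, the first such case lies in $O_D$ and earns at least $F$. This event therefore has probability at most $1/2$. Also $\mathbb E\sum_{v\in O_D}(L_v\wedge T)\le F/(2a)$. So (S2) gives $B^{\gamma+1}\ge caT^{\gamma+1}$. Raising to the power $s$ and substituting for $a$,
$$
B^{\gamma s+s-1+1/\theta}\ge cT^{\gamma s+\alpha}.
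$$
Since $s-1+1/\theta=\alpha/\theta$, this is $B\ge cT^\beta$.

**The case $\alpha=s$, $k=\infty$.** Use the same form of $\xi$, with $D=T^2$ and $a=\eta=c_2(\log T)^{-1/(s-1)}$. The left side of (S4) is at most $C(\eta^s\log T+T^{-s})$. So (S4) holds for small $c_2$ and large $T$. As before, $B^{\gamma+1}\ge caT^{\gamma+1}$, which is the claimed bound. $\square$

## S2 Technical details of the policies

Our policies do not consult everything they can see, and we condition only on what they have consulted. A confirmed case $v$ is *fresh* if no degree or test result strictly below it has been consulted. Given the past and $L_v$, a fresh case has PCI with law $\Gamma(\cdot\mid L_v)$, and the subtrees of its contacts are independent copies of the original tree.

For $K\ge1$, (A1) implies
$$
\mathbb E[\mu^K\mid L]\ge cK^{-\gamma},\qquad\mathbb E[(1-\mu)\mu^K\mid L]\le CK^{-\gamma-1}. \tag{S8}
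$$
For the first bound, restrict to $\mu>1-1/(2K)$. For the second, sum over the events $j\le K(1-\mu)<j+1$, on which $\mu^K\le e^{-j}$.

Consequently, a pilot of a fresh case with size $K$ and limit $H$ passes with probability at least $cK^{-\gamma}$. It has at most $1+CHK^{-\gamma-1}$ expected misses. Given that it passes, it has at most $CH/K$ expected misses.

### S2.1 Proof of the upper bounds in Theorem 1

Fix integers $K\le A\le h$, and repeat the following cycle. Request an index case. Call $v$ in its tree a target if $|v|\le h$, $L_vw(v)\ge A$, and $v$ and all its ancestors have degree at most $h$. If $\mathbb EL=\infty$, allow only the root as a target, so that radius $0$ suffices. Probe every target. Pilot every confirmed target $v$ with size $K$ and limit $L_v$, reusing any test results already obtained.

Let $G=\mathbb E\sum_{\text{targets}}L_vw(v)$. The expected number of targets is at most $G/A$. Given the degrees, $v$ is infected with probability $w(v)$, independently of $\mu_v$ and the variables $X_{vi}$. By (S8), a cycle has at most $1+2G/A+CGK^{-\gamma-1}$ expected misses. Distinct targets have disjoint sets of contacts, so its expected length is at least $cGK^{-\gamma}$.

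The cycles are i.i.d. and of bounded length. Wald's identity gives
$$
\limsup_{T\to\infty}\frac{BR^k_T}{T}\le C\Big(\frac{K^\gamma}{G}+\frac{K^\gamma}{A}+\frac1K\Big),
$$
where $k=0$ if $\mathbb EL=\infty$ and $k=\infty$ otherwise.

We claim that $G\to\infty$ as $h\to\infty$. This is immediate if $\mathbb EL=\infty$. Otherwise, $L_v$ is independent of the degrees of the strict ancestors of $v$, and Lemma S8 gives
$$
\lim_{h\to\infty}G\ge A\sum_{\ell\ge A}\mathbb P(L=\ell)\,\mathbb E\#\{v:w(v)\ge A/\ell\}\ge cA^{1-s}\,\mathbb E[L^s;L\ge A].
$$
This is infinite when $\mathbb EL^s=\infty$. Let $h$, then $A$, then $K$ tend to infinity. $\square$

### S2.2 Ladder sampling

Let $\rho(H,x)$ be the probability that a tree contains a person of weight at least $1/x$ and degree at least $H$. We use the following fact: a binomial variable whose mean is at least an integer $n$ is at least $n$ with probability at least $1/2$ (Kaas and Buhrman, 1980).

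**Lemma S5.** *Let $v$ be fresh and $J=\lceil2nx/p_-\rceil$. Then $\mathrm{Search}(v,n,H,x)$ causes at most $J$ misses and needs radius at most $1+\log x/\log(1/p_+)$. If $L_v\rho(H,x)\ge J$, then with probability at least $p_-/8$ it confirms at least $n$ targets, all fresh.*

*Proof.* Each probe causes at most one miss, and $w(u)\le p_+^{|u|}$. This gives the first two claims.

With probability at least $1/2$ there are at least $J$ targets. Independently, $\mu_v\ge p_-/2$ with probability at least $p_-/2$. The targets lie in different subtrees. So, given $\mu_v$ and the degrees, the probes succeed independently, each with probability at least $\mu_v/x$. On the two events above, at least $n$ succeed with probability at least $1/2$. Each scan stops before reading any degree below its target, so confirmed targets are fresh. $\square$

We use the following *ladder principle*. Suppose a level-$0$ case can be obtained with finitely many expected misses. Suppose that from a level-$j$ case, an attempt with at most $f_j$ expected misses produces a level-$(j+1)$ case with probability at least $q$. Both bounds are conditional on the past. Repeating attempts as in Climb gives bounds $e_j$ on the expected misses needed to reach level $j$, with
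$$
e_{j+1}=(e_j+f_j)/q .
$$
Let $D_j=\Lambda^jD_0$, with $\Lambda$ and $D_0$ integers. If $f_j=O(D_j^\sigma)$ and $\Lambda^\sigma\ge2/q$, then $e_j=O(D_j^\sigma)$. In every application below, $q$ does not depend on $\Lambda$, so $\Lambda$ can be chosen first.

**The case $1<\alpha<s$, $k=\infty$.** A level-$j$ case is a fresh case of degree at least $D_j$. Take $x_j=C_\Lambda D_j^\theta$. By Lemma S8 and $\theta(s-1)=\alpha-1$,
$$
D_j\rho(D_{j+1},x_j)\ge c\min\{D_j,\ \Lambda^{-\alpha}C_\Lambda^{s-1}x_j\}.
$$
Since $\theta<1$, this exceeds $\lceil2x_j/p_-\rceil$ once $C_\Lambda$ and then $D_0$ are large. By Lemma S5 and the ladder principle, a fresh case of degree at least $D$ costs $O(D^\theta)$ expected misses.

Now put
$$
B=T^{\max\{\gamma/(\gamma+1),\,\beta\}},\qquad K=\lceil T/B\rceil,\qquad n=\lceil K^\gamma\rceil,\qquad x=B(B/T)^\gamma\ge1.
$$
Then $n\le J\le CB$. Climb to the first level with $D_{j_*}\ge D:=C_3B^{1/\theta}$. We have $D\ge C_3B$, and since $B\ge T^\beta$,
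$$
Dx^sT^{-\alpha}=C_3B\cdot B^{\gamma s+\alpha/\theta}\,T^{-\gamma s-\alpha}\ge C_3B.
$$
For large $C_3$, Lemma S8 therefore gives $D\rho(T,x)\ge J$.

By Lemma S5 and (S8), each iteration of the main loop produces a passing pilot with probability bounded below. Before such a pilot, an iteration has $O(D^\theta+J+n)=O(B)$ expected misses. A passing pilot uses up the budget, with $O(T/K)=O(B)$ expected misses. The regret is thus $O(B)$.

All scales are polynomial in $T$, so the policy needs only radius $O(\log T)$. This also proves the sufficiency statement in Theorem 3.

**The case $\alpha\le1$, $k\ge1$.** We first show that, for every $\sigma\in(0,1)$, a tracer of radius $1$ can obtain a fresh case of degree at least $D$ with $O(D^\sigma)$ expected misses. Levels are defined as above.

For $\alpha<1$, use $x_j=1$. Lemma S5 applies for large $D_0$, because $D_j\rho(D_{j+1},1)\ge c\Lambda^{-\alpha}D_j^{1-\alpha}$.

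For $\alpha=1$, use the following attempt from $v$. Among its first $D_j$ contacts, test those of degree at least $D_j^{1-\sigma}$. For each one confirmed, test its first contact of degree at least $D_{j+1}$, if there is one. This causes $O(D_j^\sigma)$ expected misses. Given $\mu_v$, the $D_j$ contacts independently yield a level-$(j+1)$ case, each with probability at least
$$
c\mu_v\,\mathbb E\big[(L/D_{j+1})\wedge1;\ L\ge D_j^{1-\sigma}\big]\ge \frac{c\mu_v\sigma\log D_j}{\Lambda D_j}
$$
when $D_0$ is large. Increasing $D_0$ if necessary, the attempt succeeds with probability at least $p_-/4$. The ladder principle gives the claim.

Now take $K=\lceil T^{1/(\gamma+1)}\rceil$, $n=\lceil K^\gamma\rceil$, $x=1$, $D=T^2$ and $\sigma=\gamma/(2\gamma+2)$. For large $T$ we have $D\rho(T,1)\ge cT\ge J$. The main loop, analyzed as before, has regret $O(D^\sigma+n+T/K)=O(T^{\gamma/(\gamma+1)})$.

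**The case $\alpha<1$, $k=0$.** Let $b=\min\{1/(\gamma+1),(1-\alpha)/\gamma\}$ and $K_j=\lceil\nu D_j^b\rceil$. We choose $\Lambda$ first, then $\nu$ small, then $D_0$ large. A level-$j$ case now has degree at least $D_j$, its first $K_j$ contacts have tested positive, and nothing else below it has been consulted.

An attempt tests its remaining contacts up to $D_j$, with at most $CD_j/K_j$ expected misses. By Markov's inequality, this confirms at least $D_j/2$ new cases with probability at least $1/2$. Given that event, the number of them with degree at least $D_{j+1}$ dominates a binomial variable with mean at least
$$
c\Lambda^{-\alpha}D_j^{1-\alpha}\ge\lceil K_{j+1}^\gamma\rceil .
$$
The inequality holds because $b\gamma\le1-\alpha$ and $\nu$ is small.

For up to $\lceil K_{j+1}^\gamma\rceil$ of these cases, test the first $K_{j+1}$ contacts, stopping at a negative. By (S8), the attempt reaches level $j+1$ with probability bounded below independently of $\Lambda$. Since $b\gamma\le1-b$, it has $O(D_j^{1-b})$ expected misses.

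By the ladder principle, the first level with $D_j\ge T$ costs $O(T^{1-b})$ expected misses. Spending the remaining budget on that case adds $O(T/K_j)=O(T^{1-b})$. This is the claimed rate. $\square$

### S2.3 Lookahead pilot sampling

**Proposition S6.** *Assume (A3) with $1<\alpha\le s$, and let $\Psi_k=\sum_{i=0}^{k-1}R(\alpha)^i$. For all $T\ge1$ and finite $k\ge1$,*
$$
BR^k_T\le CT\,\Psi_k^{-1/((\alpha-1)(\gamma+1))}+e^{Ck}.
$$

For $\alpha<s$ we have $\Psi_k\ge cR(\alpha)^k$. This gives the upper bound in Theorem 3, the case $k=0$ being trivial. For $\alpha=s$ we have $\Psi_k=k$. Taking $k=\lfloor\delta\log T\rfloor$ with $\delta$ small gives the critical upper bound in Theorem 2.

*Proof.* We may assume $k$ is large. Run Algorithm 2 with
$$
A=c_3\Psi_k^{1/(\alpha-1)},\qquad H=\lceil Ap_+^{-k/2}\rceil,\qquad D=\lceil Ap_-^{-k}\rceil,\qquad K=\lceil A^{1/(\gamma+1)}\rceil .
$$
Then $A\ge1$ and $K\le H\le D\le e^{Ck}$. The policy has radius $k$. Every target $u$ has $L_u\ge H$ and $\ell_uw(u)\ge A$, where $\ell_u=L_u\wedge D$. Targets can be identified without looking below anyone of degree at least $H$. Hence the cases in the pool are fresh and have disjoint subtrees.

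Let $\mathcal T$ be the set of targets in one tree, and let $G=\mathbb E\sum_{u\in\mathcal T}\ell_uw(u)$. Put $R_H=\mathbb E[Lp(L)^\alpha;L<H]\ge R(\alpha)-CH^{1-\alpha}$. Since $H$ grows exponentially in $k$, we have $R_H^i\ge R(\alpha)^i/2$ for $i\le k$. By (A3) and $R(\alpha)\ge1$,
$$
G\ge A\,\mathbb E|\mathcal T|\ge cA^{1-\alpha}\sum_{k/2\le i\le k-1}R_H^i\ge cA^{1-\alpha}\Psi_k .
$$
Choose $c_3$ so small that $G\ge4/p_-$, and set $q=2/(p_-G)\le1/2$.

*Misses in rounds.* Call steps 2 and 3 a round, and write $\ell=\ell_v\ge A$. Given the past, the expected number of misses in the round is at most
$$
q\ell\,\mathbb E|\mathcal T|+1+C\ell K^{-\gamma-1}\le C\ell/A .
$$
Its expected number of turns spent in a pilot is at least $c\ell K^{-\gamma}$. The ratio of these bounds is at most $CA^{-1/(\gamma+1)}$. The rounds begun within $T$ turns contain at most $T+D$ pilot turns in total. So they have at most $CA^{-1/(\gamma+1)}(T+D)$ expected misses.

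*Misses in refills.* Give each pool member $u$ the size $\ell_u$, and let $\Delta$ be the total size added in a round. Given the past,
$$
\mathbb E\Delta=q\ell\,p(L_v)G\ge2\ell,\qquad\mathbb E\Delta^2\le D^2\ell^2\,\mathbb E|\mathcal T|^2\le\ell D^3\,\mathbb E|\mathcal T|^2 .
$$
The targets lie in the first $k$ generations of a branching process with offspring $L\mathbf 1\{L<H\}$. With $m=\mathbb EL>1$, its generation sizes satisfy $\mathbb EZ_{i+1}^2\le m^2\,\mathbb EZ_i^2+Hm^{i+1}$. Hence $\mathbb EZ_i^2\le(1+iH)m^{2i}$, and $\mathbb E|\mathcal T|^2\le e^{Ck}$.

By Lemma S9, the expected number of refills is at most $e^{Ck}$. Each has $1/\mathbb P(L\ge H)\le e^{Ck}$ expected misses. Adding the two contributions proves the proposition. $\square$

**The case $\alpha=1$, $k=0$.** This is the last entry of Theorem 2. Let $D=\lceil T^{1/4}\rceil$ and $K=\lfloor c_4(\log T)^{1/\gamma}\rfloor$. Keep a pool of fresh cases whose degrees have not been consulted, each of size $1$. Refill it with one index case whenever it is empty. In a round, remove a case $v$. If $L_v\ge K$, pilot it with size $K$ and limit $L_v\wedge D$, and add its positive contacts to the pool.

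The number $\Delta\le D$ of cases added satisfies
$$
\mathbb E\Delta\ge\mathbb E[(L\wedge D)\mu^{K+1};L\ge K]\ge cK^{-\gamma}\log(D/K)\ge2
$$
for small $c_4$ and large $T$. A round has at most $\mathbb P(L\ge K)+CK^{-\gamma-1}\log D=O(1/K)$ expected misses. Each round removes a confirmed case, so at most $T$ rounds begin within $T$ turns. By Lemma S9 there are $O(D^2)$ expected refills. The regret is therefore $O(T/K+D^2)=O(T(\log T)^{-1/\gamma})$. $\square$

## S3 Some useful results

The first lemma is a form of the inequality of Rosenthal (1970), with leading constant close to one.

**Lemma S7.** *Let $S=\sum_i\zeta_i$ be a finite sum of independent nonnegative variables. For $t>1$ and $0<\delta\le1$,*
$$
\mathbb ES^t\le(1+\delta)^t\sum_i\mathbb E\zeta_i^t+(2/\delta)^{t^2}(\mathbb ES)^t .
$$

*Proof.* We may assume $0<\mathbb ES^t<\infty$. For each $i$, either $S\le(1+\delta)\zeta_i$ or $S\le(2/\delta)(S-\zeta_i)$. Write $S^t=\sum_i\zeta_iS^{t-1}$, and use independence and Jensen's inequality:
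$$
\mathbb ES^t\le(1+\delta)^{t-1}\sum_i\mathbb E\zeta_i^t+(2/\delta)^{t-1}\,\mathbb ES\,(\mathbb ES^t)^{1-1/t}.
$$
If the last term is at most $\frac\delta{1+\delta}\mathbb ES^t$, then $\mathbb ES^t\le(1+\delta)^t\sum_i\mathbb E\zeta_i^t$. Otherwise $(\mathbb ES^t)^{1/t}\le(2/\delta)^t\,\mathbb ES$. $\square$

**Lemma S8.** *If $\mathbb EL<\infty$, then $\mathbb E\#\{v:w(v)\ge1/x\}\ge cx^s$ for $x\ge1$, where $v$ ranges over one tree. If (A3) also holds with $\alpha>1$, then $\rho(H,x)\ge c\min\{1,x^sH^{-\alpha}\}$ for $H,x\ge1$.*

*Proof.* Let $\mathcal C_y$ be the set of people who are the first on their path from the root to have weight at most $1/y$. Put $W_y=\sum_{v\in\mathcal C_y}w(v)^s$. For $y\le1$, the set $\mathcal C_y$ consists of the root and $W_y=1$. For $y>1$,
$$
W_y=p(L)^s\sum_{i\le L}W^{(i)}_{p(L)y},
$$
where the terms are independent given $L$. Since $p(L)\le p_+<1$ and $R(s)=1$, induction over the ranges $y\le p_+^{-j}$ gives $\mathbb EW_y=1$.

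Take $y=p_-x$. Every member of $\mathcal C_y$ has weight at least $1/x$, and $|\mathcal C_y|\ge y^sW_y$. This proves the first claim.

For the second, fix $t\in(1,\alpha)$ and choose $\delta$ with $(1+\delta)^tR(st)<1$. Lemma S7, applied given $L$, yields
$$
\mathbb EW_y^t\le(1+\delta)^tR(st)\sup_{y'\le p_+y}\mathbb EW_{y'}^t+C\,\mathbb EL^t\qquad(y>1).
$$
The same induction shows $\sup_y\mathbb EW_y^t<\infty$. Since $\mathbb E[W_y;W_y\ge1/2]\ge1/2$, Hölder's inequality gives $\mathbb P(W_y\ge1/2)\ge c$. Thus $|\mathcal C_{p_-x}|\ge cx^s$ with probability at least $c$.

The set $\mathcal C_y$ can be found without reading the degrees of its members, so those degrees are conditionally i.i.d. Each is at least $H$ with probability at least $cH^{-\alpha}$, and the claim follows. $\square$

**Lemma S9.** *A pool holds items of size at least $1$ and is refilled with one item whenever it is empty. Each round removes an item of some size $\ell$ and adds items of total size $\Delta$. Suppose that, given the past, $\mathbb E\Delta\ge2\ell$ and $\mathbb E\Delta^2\le Q\ell$. Then the expected number of refills, including the first, is at most $1+Q/2$.*

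*Proof.* Let $\lambda=2/Q$. Given the past,
$$
\mathbb Ee^{-\lambda\Delta}\le1-2\lambda\ell+\tfrac12\lambda^2Q\ell=1-\lambda\ell\le e^{-\lambda\ell}.
$$
So the exponential of $-\lambda$ times the total size is a supermartingale between refills. By optional stopping, after any refill the pool empties again with conditional probability at most $e^{-\lambda}$. The expected number of refills is at most $1/(1-e^{-\lambda})\le1+Q/2$. $\square$
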